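# The Shapley value of games with a hidden linear representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illés showed that the Shapley value of an $n$-player game $v(S)=f(\sum_{j\in S}a_j)$, with nonnegative integer weights of total at most $K$ and efficiently computable $f$, can be calculated in time polynomial in $n$ and $K$. His algorithm receives the representation as input. We determine the cost of dropping this input, when the game is accessible only through queries for coalition values. For $n\ge 3\sqrt K$, and up to factors polynomial in $n$, the exact Shapley value takes $4^{\sqrt K}$ queries, or $4^{\sqrt{2K}}$ if the queries must be chosen in advance. For weighted voting games with voting weights of total at most $K$, the second bound is unchanged, but the first drops to $\gamma^{\sqrt K+o(\sqrt K)}$ with $\gamma\approx3.08$. The lower bounds hold for randomized algorithms and a single player.

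## 1 Introduction

The Shapley value is hard to calculate for many game classes, but it often becomes tractable when the parameters are small integers. Mann and Shapley [12] showed this for weighted voting games, and Aziz [4] for bankruptcy games. Kakimura and Terai [10] recently gave faster algorithms for voting games. Illés [9] identified what these classes share: the value of a coalition is a function of its total weight. Under mild assumptions on this function and the weights, he calculates a player's Shapley value in time $O(n^3K)$, where $K$ is the total weight of the $n$ players.

His algorithm needs the weights, and he points out that it is unclear how to find them for a given game. One may hope to strengthen his theorem so that the mere existence of small weights is enough. We show that this is impossible when the game is given by its coalition values, and we find the best bound that does hold. For $n\ge3\sqrt K$, the following numbers of queries are necessary and sufficient, up to factors polynomial in $n$.

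| Games of total weight at most $K$ | Adaptive queries | Non-adaptive queries |
|---|---|---|
| Any linear representation | $4^{\sqrt K}$ | $4^{\sqrt{2K}}\approx 7.10^{\sqrt K}$ |
| Weighted voting games | $\gamma^{\sqrt K+o(\sqrt K)}$, $\gamma\approx3.08$ | $4^{\sqrt{2K}}$ |

Thus the step from voting games to general linear representations, which costs little when the weights are known, changes the base of the exponent when they are hidden. The adaptive upper bounds also hold for randomized running time. Our hard examples are simple, and most of the work lies in proving that there are no harder ones. The main tool is a lower bound on the probability that a random coalition belongs to a given nonempty family.

The closest earlier results concern learning threshold functions with weights in $\{0,\dots,t\}$. Abboud et al. [2] proved a lower bound of order $n^t$. Abasi, Abdi and Bshouty [1] gave algorithms with $n^{O(t)}$ adaptive and $n^{O(t^3)}$ non-adaptive queries. These algorithms treat only threshold functions, and their bounds are not subexponential in $K$, since a single weight can be comparable to $K$. Uribarri and Matakos [14] prove query lower bounds for exact Shapley values under a different restriction, bounded interaction order.

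Section 2 fixes the notation, and Section 3 gives the examples and the lower bounds. Section 4 proves the matching upper bounds for general representations, and Section 5 does so for adaptive queries in voting games. Section 6 discusses consequences for finding a representation, games given by circuits, and limitations.

## 2 Preliminaries

Let $[j]=\{1,\dots,j\}$ and $N=[n]$. A game is a function $v$ on the subsets of $N$ with $v(\emptyset)=0$. The Shapley value of player $i$ is

$$Sh(i)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(v(S\cup\{i\})-v(S)\big).\tag{1}$$

For weights $a_j\in\mathbb N=\{0,1,\dots\}$ we write $a_S=\sum_{j\in S}a_j$.

**Definition 2.1.** Following [9], a *linear representation* of $v$ consists of such weights and a function $f:\mathbb N\to\mathbb N$ with $v(S)=f(a_S)$ for all $S$.

- $\mathcal L(n,K)$ is the class of games that have a linear representation with $a_N\le K$.
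- $\mathcal V(n,K)$ is the class of games that have such a representation with $f(k)=\mathbf 1[k\ge q]$ for an integer quota $q\ge1$.

In the second class, coalitions of value 1 *win* and the others *lose*.

### 2.1 Value queries

An algorithm knows $n$, $K$ and the class, and may query $v(S)$ for any $S$. It may be randomized, and must return the exact answer with probability at least $2/3$ on every game of the class. We count queries in the worst case. The algorithm is *non-adaptive* if it chooses all queries before seeing any answer.

We write $\mathrm{poly}$ for a fixed polynomial in $n$ and $K$. In running times it may also depend polynomially on the bit length of the coalition values.

### 2.2 The constant $\gamma$

Let $\mathrm{Ent}(p)=-p\ln p-(1-p)\ln(1-p)$ and define

$$\ln\gamma=\max_{0<p<1}\frac{\mathrm{Ent}(p)}{\sqrt p}.$$

The derivative of this ratio has the sign of $(1+p)\ln(1-p)-p\ln p$. This function is strictly concave, tends to $0$ as $p\to0$, and has a unique zero $p_*\approx0.2415$ in $(0,1)$. The maximum is attained there, and $\gamma\approx3.08$. The usual entropy bound gives

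$$\binom um\le e^{u\,\mathrm{Ent}(m/u)}\le\gamma^{\sqrt{mu}}\qquad(0<m<u).\tag{2}$$

## 3 Games with a hidden coalition

All three lower bounds come from pairs of games that are almost identical.

**Lemma 3.1.** *Let $1\in U\subseteq N$ and $1\le m\le|U|$. Suppose that for every $m$-element set $T\subseteq U$ a class contains games $v_T$ and $w_T$ with*

$$v_T(S)-w_T(S)=\mathbf 1[S\cap U=T].$$

*Then every non-adaptive algorithm for $Sh(1)$ on this class makes at least $\frac13\binom{|U|}m$ queries. If $w_T$ does not depend on $T$, the same holds for adaptive algorithms.*

*Proof.* In the game $v_T-w_T$, the marginal contributions of player 1 are not all zero. They are nonnegative if $1\in T$ and nonpositive otherwise. Hence $Sh(1)$ differs between $v_T$ and $w_T$.

Run the algorithm on both games with the same random choices. With probability at least $1/3$ both outputs are correct, and therefore different. In that case the run on $w_T$ has queried some $S$ with $S\cap U=T$. Under either hypothesis, the queries of this run do not depend on $T$. Each query serves at most one $T$, so summing over $T$ proves the claim. ∎

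In the following examples, players outside $U$ have weight zero.

**Example 3.1 (general games).** Let $|U|=2m$ and $|T|=m$. Give weight $1$ to the members of $T$ and weight $m+1$ to the rest of $U$. The total is $m(m+2)$. Dividing $a_S$ by $m+1$ with remainder reveals both $|S\cap T|$ and $|S\cap(U\setminus T)|$. So for any $g:\mathbb N\to\mathbb N$ with $g(0)=0$, these weights represent both

$$w_T(S)=g(|S\cap U|)\qquad\text{and}\qquad v_T(S)=w_T(S)+\mathbf 1[S\cap U=T].$$

The choice $g(s)=\mathbf 1[s>m]$ gives monotone simple games, and $g(s)=s^2$ gives convex games.

**Example 3.2 (voting games).** Let $|U|=u$ and $|T|=m<u$. In $w_T$, a coalition wins if it has more than $m$ members in $U$. In $v_T$, the members of $T$ have weight $m+1$, the rest of $U$ have weight $m$, and the quota is $m(m+1)$. The only additional winning subset of $U$ is $T$. Both games have total weight at most $m(u+1)$.

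This is the standard way of hiding a coalition in a threshold function; compare the lower bound in [2].

**Example 3.3 (two voting games that depend on $T$).** Let $|U|=4r$ and $|T|=2r$. The members of $T$ have weight $1$ in both games.

- In $v_T$, the rest of $U$ have weight $r$ and the quota is $2r$.
- In $w_T$, the rest of $U$ have weight $r+1$ and the quota is $2r+1$.

A coalition with at least two members in $U\setminus T$ wins in both games. With exactly one, it wins in either game if and only if it has at least $r$ members in $T$. With none, it always loses in $w_T$, and it wins in $v_T$ exactly when it contains $T$. So the games differ precisely when $S\cap U=T$. Both have total weight at most $2r(r+2)$.

**Theorem 3.1.** *Let $K$ be sufficiently large and $n\ge3\sqrt K$. Calculating $Sh(1)$ requires*

- *(a) $\Omega(K^{-1/4}\,4^{\sqrt K})$ queries on $\mathcal L(n,K)$, even for monotone simple games or convex games;*
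- *(b) $\Omega(K^{-1/4}\,\gamma^{\sqrt K})$ queries on $\mathcal V(n,K)$;*
- *(c) $\Omega(K^{-1/4}\,4^{\sqrt{2K}})$ non-adaptive queries on $\mathcal V(n,K)$, and hence on $\mathcal L(n,K)$.*

*Proof.* Choose the parameters as follows.

- In Example 3.1, take $m=\lfloor\sqrt K\rfloor-1$.
- In Example 3.2, take $m=\lfloor\sqrt{p_*K}\rfloor$ and $u=\lfloor\sqrt{K/p_*}\rfloor-1$.
- In Example 3.3, take $r=\lfloor\sqrt{K/2}\rfloor-1$.

In each case $|U|\le3\sqrt K$ and the total weight is at most $K$. Apply Lemma 3.1, and estimate $\binom{2m}m$, $\binom um$ and $\binom{4r}{2r}$ by Stirling's formula. ∎

For instance, Example 3.1 with $m=50$ has 100 players and total weight 2600. The algorithm of [9] handles this game easily. Without the weights, more than $3\cdot10^{28}$ queries are needed.

## 4 Shapley value of a linearly representable game

To match the lower bound, we need to meet every attainable coalition weight without knowing the weights. We show that random coalitions do this at an essentially optimal rate.

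### 4.1 Notations and basic properties

Let $W\subseteq N$ be partitioned into *blocks* $W_t$, some of which may be empty. Independently in each block, choose a uniformly random order and an initial segment whose length is uniform in $\{0,\dots,|W_t|\}$. Let $\mathbf R$ be the union of these segments.

**Definition 4.1.** Let $\mathcal F$ be a nonempty family of subsets of $W$. A pair $(A,B)$ is *rigid* for $\mathcal F$ if there is an $S\in\mathcal F$ with $A\subseteq S$ and $B\subseteq W\setminus S$ such that no other member of $\mathcal F$ agrees with $S$ outside $A\cup B$.

The *type* of the pair is the vector $\tau=(h_t,e_t)_t$, where $h_t=|A\cap W_t|$ and $e_t=|B\cap W_t|$. Its *cost* is

$$c(\tau)=\prod_t\binom{h_t+e_t}{h_t}.$$

The pair $(\emptyset,\emptyset)$ is always rigid. The next proof uses random chains, as in Lubell [11], and separates forced choices from free ones, as in Paturi, Pudlák and Zane [13].

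**Lemma 4.1.** *If $\mathcal F$ is nonempty and every rigid pair has cost at most $M$, then*

$$\mathbb P(\mathbf R\in\mathcal F)\ge\frac1{M\prod_t(|W_t|+1)^3}.$$

*Proof.* Let $\pi(\mathcal F)$ be the probability, over the random orders, that some union of initial segments belongs to $\mathcal F$. For the empty family it is $0$. Let $L=L(\mathcal F)$ be the sum of $c(\tau)$ over the distinct types of rigid pairs. We prove by induction on $|W|$ that

$$\pi(\mathcal F)\ge1/L(\mathcal F).\tag{3}$$

For $W=\emptyset$ both sides equal $1$. Otherwise some block, say $W_1$, is nonempty. For $j\in W_1$, define two families on $W\setminus\{j\}$:

$$\mathcal F_j^+=\{S\setminus\{j\}: j\in S\in\mathcal F\},\qquad \mathcal F_j^-=\{S\in\mathcal F: j\notin S\}.$$

Conditioning on the first player of $W_1$ shows that $\pi(\mathcal F)$ is at least the average of $\pi(\mathcal F_j^+)$ over $j\in W_1$. Conditioning on the last player shows the same for $\pi(\mathcal F_j^-)$. It therefore suffices to find one $\lambda\in[0,1]$ such that

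$$\lambda\,\pi(\mathcal F_j^+)+(1-\lambda)\,\pi(\mathcal F_j^-)\ge1/L\qquad\text{for every }j\in W_1.\tag{4}$$

Take the types of rigid pairs with $h_1\ge1$, decrease $h_1$ by one, and let $L^+$ be the sum of the resulting costs. Define $L^-$ in the same way with $e_1$. Pascal's identity gives $L^++L^-\le L$. Put $\lambda=L^+/L$, so that $1-\lambda\ge L^-/L$. There are three cases.

- *Both families are nonempty.* A pair that is rigid for either of them is rigid for $\mathcal F$. Hence $L(\mathcal F_j^\pm)\le L$, and (4) follows by induction.
- *$\mathcal F_j^-$ is empty.* If $(A,B)$ is rigid for $\mathcal F_j^+$, then $(A\cup\{j\},B)$ is rigid for $\mathcal F$. Hence $1\le L(\mathcal F_j^+)\le L^+$, and the first term of (4) is at least $\lambda/L^+=1/L$.
- *$\mathcal F_j^+$ is empty.* The same argument, with $(A,B\cup\{j\})$ and $L^-$, applies to the second term.

This proves (3). There are at most $\prod_t(|W_t|+1)^2$ types, so $L\le M\prod_t(|W_t|+1)^2$. Finally, if suitable initial segments exist, they are chosen with probability at least $\prod_t(|W_t|+1)^{-1}$. ∎

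We apply the lemma to *interval families of length $\delta$*, which have the form

$$\mathcal F=\{R\subseteq W: k\le a_R<k+\delta\}$$

with integers $k$ and $\delta\ge1$. Exchanging two sets of equal weight preserves membership in such a family. So every rigid pair satisfies

$$a_{A'}\ne a_{B'}\quad\text{whenever }A'\subseteq A\text{ and }B'\subseteq B\text{ are not both empty}.\tag{5}$$

In particular, all members of $A\cup B$ have positive weight.

**Lemma 4.2.** *Let $a_W\le K$, and let $k$ be the weight of some subset of $W$. If $W$ is a single block, then*

$$\mathbb P(a_{\mathbf R}=k)\ge\frac{4^{-\sqrt K}}{(|W|+1)^3}.$$

*Proof.* Let $(A,B)$ be rigid for $\{R:a_R=k\}$, with $|A|=h$ and $|B|=e$. By Lemma 4.1 it suffices to show that $\binom{h+e}h\le4^{\sqrt K}$.

Order both sets, and let $0=\alpha_0<\dots<\alpha_h$ and $0=\beta_0<\dots<\beta_e$ be the weights of their initial segments. The numbers $\alpha_i+\beta_j$ are all different. Indeed, a coincidence would give $\alpha_i-\alpha_{i'}=\beta_{j'}-\beta_j>0$, contrary to (5). Therefore

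$$(\sqrt{he}+1)^2\le(h+1)(e+1)\le K+1.$$

The integer $d=\lceil\sqrt{he}\,\rceil$ thus satisfies $d^2<K+1$, so $d\le\sqrt K$.

For $0\le r\le\min(h,e)$ we have $(h-r)(e-r)\le(\sqrt{he}-r)^2\le(d-r)^2$. Multiplying these inequalities gives $\binom hi\binom ei\le\binom di^2$. By Vandermonde's identity,

$$\binom{h+e}h=\sum_i\binom hi\binom ei\le\binom{2d}d\le4^{\sqrt K}.\qquad∎$$

**Remark 4.1.** For $W=N$, the probability in Lemma 4.2 equals $\int_0^1\sum_{a_S=k}x^{|S|}(1-x)^{n-|S|}\,dx$. The integrand is a *base polynomial* of [9], so the lemma bounds the integral of every nonzero base polynomial from below. The weights of Example 3.1, with $k=m$, show that the constant 4 is optimal.

### 4.2 Algorithm and complexity

Call a family of subsets of $W$ *complete* if it contains a set of every weight attained by a subset of $W$. If each attained weight has probability at least $\rho$, then by the union bound

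$$\big\lceil\rho^{-1}\ln((K+1)/\varepsilon)\big\rceil\tag{6}$$

independent samples form a complete family with probability at least $1-\varepsilon$.

Complete families can replace the weights. The next lemma combines the identification of automaton states by test suffixes (Angluin [3]) with dynamic programming over states (see Bhagat et al. [5]).

**Lemma 4.3.** *Let $v\in\mathcal L(n,K)$, and fix a representation with $a_N\le K$. Suppose that for each $j\in N$ we are given a complete family $\mathcal H_j$ of at most $\ell$ subsets of $N\setminus[j]$. Then all Shapley values can be calculated with $\ell\cdot\mathrm{poly}$ queries and time, without knowing the representation.*

*Proof.* For $S,S'\subseteq[j]$, write $S\sim_jS'$ if $v(S\cup R)=v(S'\cup R)$ for all $R\subseteq N\setminus[j]$. Both sides depend on $R$ only through $a_R$, so it suffices to test $R\in\mathcal H_j$. Sets of equal weight are equivalent, so there are at most $K+1$ equivalence classes. Moreover, $S\sim_{j-1}S'$ implies both $S\sim_jS'$ and $S\cup\{j\}\sim_jS'\cup\{j\}$.

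Start with the representative $\emptyset$ at level $0$. At level $j$, form $S$ and $S\cup\{j\}$ for each representative $S$ of level $j-1$. Group these candidates using $\mathcal H_j$, keep one from each class, and record the transitions. Every coalition now corresponds to a path through the levels, and its value is that of its last representative.

Fix a player $i$. Count the paths level by level, according to their current class, the number of players selected, and whether $i$ has been selected. For every $s$, this gives the sum of $v(S)$ over the $s$-element coalitions containing $i$, and over those not containing $i$. These sums determine (1). ∎

**Theorem 4.1.** *For all $n$ and $K$, a randomized algorithm calculates all Shapley values of a game in $\mathcal L(n,K)$ with $4^{\sqrt K}\cdot\mathrm{poly}$ queries and time.*

*Proof.* Sample the families $\mathcal H_j$ using Lemma 4.2 and (6), with $\varepsilon=1/(3n)$. Then apply Lemma 4.3. ∎

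### 4.3 Non-adaptive queries

If all queries are chosen in advance, we use complete families for the prefixes as well. A prefix and a suffix share the total weight $K$, which explains the exponent $\sqrt{2K}$.

**Theorem 4.2.** *For all $n$ and $K$, there is a fixed list of at most $4^{\sqrt{2K}}\cdot\mathrm{poly}$ coalitions whose values determine every game in $\mathcal L(n,K)$, and hence its Shapley values.*

*Proof.* There are at most $(K+1)^n$ weightings of total at most $K$. Apply Lemma 4.2 and (6) with $\varepsilon=\frac12(K+1)^{-n}$. For $0\le j\le n$ and $0\le k\le K$, we obtain families $\mathcal G_j(k)$ on $[j]$ and $\mathcal H_j(k)$ on $N\setminus[j]$. Each has size at most $4^{\sqrt k}\cdot\mathrm{poly}$, and is complete for *every* weighting of its ground set with total at most $k$.

For all $j\in N$, all $k+l\le K$ and all $G\in\mathcal G_{j-1}(k)$, put on the list

- $G\cup H$ for $H\in\mathcal H_{j-1}(l)$, and
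- $G\cup H$ and $G\cup\{j\}\cup H$ for $H\in\mathcal H_j(l)$.

The list has the required size because $\sqrt k+\sqrt l\le\sqrt{2K}$.

Suppose that $v,w\in\mathcal L(n,K)$, with weights $a$ and $b$, agree on the list. Put

$$k_j=\min(a_{[j]},b_{[j]}),\qquad \mathcal G_j=\mathcal G_j(k_j),\qquad \mathcal H_j=\mathcal H_j(K-k_j).$$

Then $\mathcal H_j$ is complete for both weightings, and $\mathcal G_j$ is complete for at least one. We prove by induction on $j$ that $v$ and $w$ agree on every union of a subset of $[j]$ with a member of $\mathcal H_j$. For $j=0$ these coalitions are on the list. For $j=n$ the statement says that $v=w$.

For the induction step, write the coalition as $S\cup R$, where $S\subseteq[j-1]$ and $R$ is $H$ or $H\cup\{j\}$ for some $H\in\mathcal H_j$. By symmetry, assume that $\mathcal G_{j-1}$ is complete for $a$. Choose $S_0\in\mathcal G_{j-1}$ with $a_{S_0}=a_S$, and $R_0\in\mathcal H_{j-1}$ with $b_{R_0}=b_R$.

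Since $k_{j-1}\le k_j$, both $S_0\cup R$ and $S_0\cup R_0$ are on the list. The games also agree on $S\cup R_0$ by induction. Hence

$$\begin{aligned}v(S\cup R)&=v(S_0\cup R)=w(S_0\cup R)=w(S_0\cup R_0)\\&=v(S_0\cup R_0)=v(S\cup R_0)=w(S\cup R_0)=w(S\cup R).\qquad∎\end{aligned}$$

## 5 Shapley value of a weighted voting game

In a voting game, a large difference between two weights can be detected on a long interval of coalition weights. We use this to sort the players into groups of nearly equal weight before applying Lemma 4.3. Throughout this section $K\ge2$.

### 5.1 Groups of similar players

A partition of $N$ into *groups* is *admissible* if players of equal weight belong to the same group. Its *spread* is the largest difference between two weights in one group.

Given such a partition and a set $W\subseteq N$, we form blocks as follows. Put $s=K^{1/9}$ and intersect the groups with $W$. The intersections with more than $s$ members are the *large blocks* $W_1,\dots,W_g$. All remaining members of $W$ form the block $W_0$. This construction uses only the partition and $K$.

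We need the following theorem of Erdős and Sárközy [8], later sharpened by Conlon, Fox and Pham [7]:

> If two $d$-element subsets of $\{1,\dots,D\}$, with $D\ge2$, have no common nonzero subset sum, then $d=O(\sqrt{D\log D})$.

**Lemma 5.1.** *Let $a_N\le K$, and let the partition be admissible with spread at most $\delta$, where $\delta\ge1$. With the blocks above, every nonempty interval family $\mathcal F$ of length $\delta$ on $W$ satisfies*

$$\mathbb P(\mathbf R\in\mathcal F)\ge\rho:=(n+1)^{-3}\,2^{-CK^{4/9}\log^2K}\,\gamma^{-\sqrt K},$$

*where $C$ is an absolute constant.*

*Proof.* We estimate the factors in Lemma 4.1.

*Step 1: the block sizes.* The minimum weights of the large blocks are distinct nonnegative integers. Thus $s\binom g2\le K$, and $g=O(K^{4/9})$. All players of weight zero lie in one block, and every other block has at most $K$ members. Therefore

$$\prod_t(|W_t|+1)^3\le(n+1)^3(K+1)^{3g}.$$

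Now fix a rigid pair $(A,B)$, with $S\in\mathcal F$ as in Definition 4.1.

*Step 2: the cost of $W_0$.* Let $\mu=\min(h_0,e_0)$ and $d=\lfloor\mu/(2s)\rfloor$. Each weight occurs at most $s$ times in $W_0$. So each of $A\cap W_0$ and $B\cap W_0$ contains at least $2d$ different positive weights.

If $d\ge1$, the $d$ smallest of these weights in either set are at most $K/d$. By (5) and the Erdős–Sárközy theorem, $d=O(\sqrt{(K/d)\log K})$. Hence $d=O((K\log K)^{1/3})$ and $\mu=O(K^{4/9}\log K)$. Since $h_0+e_0\le K$,

$$\binom{h_0+e_0}{h_0}\le K^\mu=2^{O(K^{4/9}\log^2K)}.$$

*Step 3: the cost of the large blocks.* Call a large block *mixed* if it meets both $A$ and $B$. Let

$$m=\sum_{t\text{ mixed}}\min(h_t,e_t),\qquad u=\sum_{t\text{ mixed}}(h_t+e_t).$$

The large blocks contribute a factor of at most $\binom um$ to the cost. We claim that every member of $A\cup B$ in a mixed block has weight at least $m$. This gives $mu\le K$, so the factor is at most $\gamma^{\sqrt K}$ by (2), and the lemma follows.

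The claim is clear for $m\le1$, so let $m\ge2$. Let $I$ be the defining interval of $\mathcal F$, shifted by $-a_S$. It consists of $\delta$ consecutive integers and contains $0$. By rigidity, no nonempty change of $S$ within $A\cup B$ alters its weight by an element of $I$.

A *swap* removes some $i\in A$ and adds some $j\in B$ from the same large block. Its *step* $a_j-a_i$ lies in $[-\delta,\delta]\setminus I$. Two disjoint swaps have steps of the same sign. Otherwise their steps would satisfy

$$\max I+1\le\sigma\le\delta\qquad\text{and}\qquad-\delta\le\sigma'\le\min I-1,$$

and adding these inequalities would give $\sigma+\sigma'\in I$.

Choose $m$ disjoint swaps, with $\min(h_t,e_t)$ in each mixed block. We may assume that their steps are positive. If they are not, replace every member of $\mathcal F$ by its complement in $W$, which preserves the length of the interval and exchanges $A$ and $B$.

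Let $i\in A$. Removing $i$ changes the weight by $-a_i<\min I$. Now perform, one at a time, $m-1$ chosen swaps that avoid $i$. Each adds between $1$ and $\delta$ to the total change. The total can neither land in $I$ nor jump over it, so it stays negative. Hence $a_i\ge m$.

Finally, let $j\in B$ lie in a mixed block. If $j$ is in a chosen swap, let $i$ be its partner. Otherwise take $i\in A$ from any chosen swap in the block of $j$. The swap $(i,j)$ is disjoint from the other $m-1\ge1$ chosen swaps, so its step is positive. Thus $a_j>a_i\ge m$. ∎

The next lemma turns one observed difference between two players into an admissible refinement.

**Lemma 5.2.** *Consider a voting game with weights $a$ and quota $q$. Suppose we know a coalition $R$ and players $i,j\notin R$ such that $R\cup\{i\}$ wins and $R\cup\{j\}$ loses. With $O(n^3)$ queries and polynomial time, we can find a set of the form $\{z\in N:a_z\ge\theta\}$ that contains $i$ but not $j$.*

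*Proof.* Let $X$ consist of the players $x\notin R$ for which $R\cup\{x\}$ wins, and let $Y=N\setminus(R\cup X)$. Then $i\in X$ and $j\in Y$. For $x\in X$ and $y\in Y$, use queries to find

$$Z(x,y)=\{z\in R:(R\cup\{x,y\})\setminus\{z\}\text{ loses}\}=\{z\in R:a_z\ge\theta(x,y)\},$$

where $\theta(x,y)=a_R+a_x+a_y-q+1$. Since $a_R+a_y<q\le a_R+a_x$, we have $a_y<\theta(x,y)\le a_x$.

Let $x^*$ be a lightest member of $X$ and $y^*$ a heaviest member of $Y$. We need not identify them, because $\theta$ increases with both weights, and so

$$X\cup\bigcup_{x\in X}\bigcap_{y\in Y}Z(x,y)=X\cup Z(x^*,y^*)=\{z\in N:a_z\ge\theta(x^*,y^*)\}.\qquad∎$$

### 5.2 Algorithm and complexity

In Algorithm 5.1, $\rho$ is the bound from Lemma 5.1 and $\varepsilon=1/(6n)$. All samples use the blocks formed from the current partition.

> **Algorithm 5.1.** Shapley values of a game in $\mathcal V(n,K)$.
>
> 1. Start with the single group $N$.
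> 2. For every ordered pair of distinct players $i,j$ in the same group, sample $\lceil\rho^{-1}\ln(1/\varepsilon)\rceil$ subsets $R$ of $N\setminus\{i,j\}$. Query $R\cup\{i\}$ and $R\cup\{j\}$ for each of them.
> 3. If the first wins and the second loses for some sample, refine the partition by the set from Lemma 5.2 and return to step 2.
> 4. For every $j\in N$, sample a family $\mathcal H_j$ of subsets of $N\setminus[j]$, with the number of samples given by (6). Apply Lemma 4.3.

**Theorem 5.1.** *For all $n$ and all $K\ge2$, Algorithm 5.1 calculates all Shapley values of a game in $\mathcal V(n,K)$ with probability at least $2/3$. Its number of queries and its running time are at most*

$$\gamma^{\sqrt K}\cdot2^{O(K^{4/9}\log^2K)}\cdot n^{O(1)}.$$

*Proof.* Among the voting representations with $a_N\le K$, fix one that minimizes $\sum_ja_j^2$. Whenever $a_i\ge a_j+2$, the family

$$\mathcal F_{ij}=\{R\subseteq N\setminus\{i,j\}:q-a_i\le a_R<q-a_j\}$$

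is nonempty. Otherwise $a_R+a_j$ and $a_R+a_i$ would always lie on the same side of the quota. Moving one unit of weight from $i$ to $j$ would then preserve the game and reduce the sum of squares. (This balancing argument appears in [1].)

By Lemma 5.2, the partition stays admissible, and each refinement increases the number of groups. So step 2 runs at most $n$ times.

Suppose the current spread is $\delta\ge2$, attained by $a_i-a_j$. Then $\mathcal F_{ij}$ is a nonempty interval family of length $\delta$. By Lemma 5.1, step 2 meets it with probability at least $1-\varepsilon$, and a refinement follows. Hence, with probability at least $1-n\varepsilon$, step 4 starts with spread at most $1$.

In that case Lemma 5.1 applies with $\delta=1$. All the families $\mathcal H_j$ are then complete with probability at least $1-n\varepsilon$, and Lemma 4.3 gives the correct values. The total error probability is at most $1/3$, and the total cost is $\rho^{-1}\cdot\mathrm{poly}$. ∎

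**Remark 5.1.** The query bounds in Theorems 4.1 and 5.1 also hold for deterministic algorithms. The failure events in the proofs depend on the game only through its weights and, in Theorem 5.1, its quota. There are at most $(K+1)^{n+1}$ relevant choices. Reducing the error below $(K+1)^{-n-1}$ costs a polynomial factor, after which one fixed sequence of random choices works for all games.

## 6 Summary and possible extensions

Theorems 4.1, 4.2 and 5.1 match the three lower bounds of Theorem 3.1, which proves the table in the introduction. We close with two consequences and the limits of these results.

### 6.1 Finding a representation

One might try to find weights that are much larger than necessary but still useful. The lower bound rules this out too.

**Corollary 6.1.** *Let $K$ be sufficiently large and $n\ge3\sqrt K$. Suppose that, on every game in $\mathcal L(n,K)$, an algorithm with $Q$ queries finds the weights of some linear representation of total at most $K'$. Then $Q+K'=\Omega(K^{-1/4}4^{\sqrt K})$.*

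*Proof.* Query one coalition of each positive attainable weight. These at most $K'$ further queries determine the game, so Theorem 3.1(a) applies. ∎

### 6.2 Games given by circuits

The constant 4 remains optimal, conditionally, when the algorithm can inspect a program for $v$. The randomized Strong Exponential Time Hypothesis states that there is no $\eta>0$ such that, for every $k$, $k$-SAT on $n$ variables has a bounded-error algorithm running in time $O((2-\eta)^n)$. Calabro et al. [6] proved that the hypothesis is unchanged if formulas are promised to have at most one satisfying assignment.

**Corollary 6.2.** *Assume this hypothesis and fix $1<c<4$. Let the input be $K$ and a Boolean circuit for a game promised to lie in $\mathcal L(n,K)$. No randomized algorithm running in time $c^{\sqrt K}$ times a polynomial in $n$, $K$ and the circuit size can calculate $Sh(1)$. Nor can such an algorithm find the weights of a linear representation of total at most $c^{\sqrt K}$.*

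*Proof.* Take a formula on $n$ variables with at most one satisfying assignment, and check the all-zero assignment separately. The formula then defines either the zero game or a game $\mathbf 1[S=T]$ with $T\ne\emptyset$.

The latter is represented by weight $1$ on $T$ and weight $|T|+1$ elsewhere. So the promise holds with $K=\lfloor n^2/4\rfloor+n$, and $c^{\sqrt K}=O((\sqrt c)^n)$ with $\sqrt c<2$.

The formula is satisfiable if and only if $Sh(1)\ne0$, which proves the first claim. For the second, use the subset-sum recursion on the returned weights to list one coalition of each attainable weight. If the formula is satisfiable, one of these coalitions satisfies it. ∎

### 6.3 Limitations

Our bounds match only up to the stated factors, so they identify the leading exponential term when $3\sqrt K\le n\le2^{o(\sqrt K)}$. They concern exact values; for bounded games, sampling gives additive approximations cheaply. Theorem 4.2 and Remark 5.1 bound queries, not time. Our algorithms also do not produce weights, and we do not address the other question of [9], that of deciding whether a non-trivial representation exists.

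Finally, special classes can be much easier. In a bankruptcy game, $v(N)$ is the estate and $v(N)-v(N\setminus\{i\})$ is the claim of player $i$ truncated at the estate. So $n+1$ queries recover the whole game. It would be interesting to know which other bases arise when $f$ is restricted, for example to monotone or convex functions.
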